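\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathbb{S}_+^n}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for the Modified Riccati Equation of
Power-Scheduled Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Chen, Sun and Cai studied a Kalman filter whose measurement
components are sent one at a time, at high or low power, over a lossy
channel. Their main theorem concerns the associated modified algebraic
Riccati equation (MARE). It states that, for a system controllable from
the process noise and with positive measurement noise variances,
feasibility of a certain matrix inequality makes the Riccati iteration
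converge from every positive semidefinite initial matrix to a unique
positive definite fixed point. This paper gives a short, self-contained
proof. One application of concavity bounds the distance between an
arbitrary Riccati sequence and the sequence started at zero by an
increment of the latter, and that increment tends to zero. Singular
process noise covariance is allowed. Under the same assumptions, the
argument also gives a geometric rate and the converse of the theorem.
\end{abstract}

\section{Introduction}

Nodes of a wireless sensor network run on batteries, and lowering their
transmission power makes packet drops more likely. It is therefore
important to know how much loss a remote estimator can tolerate. For a
single Bernoulli channel, Sinopoli \emph{et al.} \cite{sinopoli} bounded
the expected error covariance by the iterates of a modified algebraic
Riccati equation (MARE) and gave a condition for these iterates to
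converge. Wang, Chen, Sun and Cai \cite{wang} treated a power scheduler
acting on each measurement component, for which the MARE is a
composition of several lossy updates. Their main result,
\cite[Theorem~1]{wang}, extends the convergence theorem to this
composition.

The proof in \cite{wang} follows the plan of \cite{sinopoli} and rests
on six lemmas. It expands the composition, minimizes over the gains by
matrix differentiation, and develops a stability theory for an auxiliary
linear operator. It then treats separately the iterations started at
zero, above the fixed point, and at a general matrix.

Other approaches to Riccati convergence use metric contraction
\cite{bougerol}, nonlinear Perron--Frobenius theory \cite{wulin}, or
concave operators on cones \cite{krasnoselskii,zabczyk,kar}. The
shortest established route to \cite[Theorem~1]{wang} that we know of is
of the last kind. It uses Du's fixed point theorem \cite{du}, extended
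to a power of the map as in \cite[Corollary~5.1.7]{sargent}. Written out
in full, it needs the elementary facts of Lemma~\ref{lem} below and four
more steps. One builds an invariant order interval containing the
initial matrix, iterates a power of the map from both ends, shows by
induction that the gap closes, and passes from the power back to the map
itself.

In comparison, this paper makes two contributions. Both assume, as
\cite{wang} does, controllability from the process noise and positive
measurement noise variances.
\begin{enumerate}
\item We prove \cite[Theorem~1]{wang} with those four steps replaced by
the single inequality (\ref{key}). The proof uses one monotone sequence
and handles all initial matrices at once. It needs no upper comparison
sequence, contraction estimate, linear stability theory or fixed point
theorem.
\item The proof covers singular process noise covariance, for which one
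step in \cite{wang} can fail. It also yields a geometric rate, and shows
that the sufficient condition of \cite{wang} is necessary for
convergence of the MARE.
\end{enumerate}

The ingredients have earlier sources. Deriving monotonicity and
concavity from a minimum over gains is the method of
\cite[Lemma~1]{sinopoli}. The null vector argument for positivity is
standard; see, e.g., \cite[Lemma~3]{wulin}. Domination by a multiple of
a finite-horizon value is Whittle's bridging condition in dynamic
programming \cite{whittle}, which Hartley \cite{hartley} treated by
concavity; Yu and Bertsekas \cite[Section~5]{yu} argue similarly. We
know \cite{whittle,hartley} through the account in \cite{yu}, and claim
no priority for this device. Our observation is that, for the MARE,
controllability makes \emph{every initial matrix} satisfy such a bound,
so that one use of the device proves the whole theorem. No result of
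these works is invoked in the proofs.

Section~\ref{sec2} states the model, and Section~\ref{sec3} defines the
MARE. Section~\ref{sec4} contains the proof, which consists of
Lemma~\ref{lem} and Theorem~\ref{suff}, followed by its consequences.
Section~\ref{sec5} concludes.

\emph{Notations:} A prime denotes transposition and a star conjugate
transposition. The cone of real symmetric positive semidefinite
$n\times n$ matrices is $\Sp$. We write $X\ge Y$ ($X>Y$) when $X-Y$ is
positive semidefinite (definite). The spectral norm is $\|\cdot\|$, the
spectral radius is $\rho(\cdot)$, and $f^k$ is the $k$th iterate of a
map $f$.

\section{Problem Formulation and Preliminaries}
\label{sec2}

The plant and the sensor are described by
\begin{equation}
x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+\upsilon_k ,
\end{equation}
with $x_k\in\mathbb{R}^n$ and $y_k\in\mathbb{R}^m$. The noises are
independent, white and Gaussian, with covariances $Q\ge0$ and $R$. The
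rows of $C$ are $C_1,\ldots,C_m$. Two assumptions are in force
throughout.

\begin{assumption}\label{as1}
The pair $(A,Q^{1/2})$ is controllable: if $v'A^jQ^{1/2}=0$ for
$j=0,\ldots,n-1$, then $v=0$.
\end{assumption}

\begin{assumption}\label{as2}
$R=\diag\{R_1,\ldots,R_m\}$ with every $R_i>0$.
\end{assumption}

\begin{remark}
Both are standing assumptions of \cite{wang}. Observability of $(C,A)$,
also assumed there, will not be needed.
\end{remark}

\section{Sequential Kalman Filtering and the MARE}
\label{sec3}

In \cite{wang}, the $i$th component of $y_k$ is sent at high power when
its normalized innovation is large in magnitude. Otherwise it is sent at
low power and may be lost. For $X\in\Sp$, put
\begin{gather*}
h(X)=AXA'+Q,\qquad s_i(X)=C_iXC_i'+R_i>0,\\
G_i(X)=XC_i'C_iX/s_i(X).
\end{gather*}
Starting from a given $P_0\ge0$, the filter updates its covariance by
\begin{equation}\label{filter}
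\begin{gathered}
P_k^0=h(P_{k-1}),\qquad P_k=P_k^m,\\
P_k^i=P_k^{i-1}-t_k^i\,G_i(P_k^{i-1}),\quad i=1,\ldots,m.
\end{gathered}
\end{equation}
The random weight $t_k^i\in[0,1]$ equals $1$ if the packet arrives, and
a constant determined by the scheduling threshold if it does not.

Replacing each weight by its mean $\lambda_i\in[0,1]$ gives the maps
\begin{equation}\label{mare}
g_i(X)=X-\lambda_iG_i(X),\quad
\varphi=g_m\circ\cdots\circ g_1\circ h .
\end{equation}
The MARE is the equation $X=\varphi(X)$. For gains $L=(L_1,\ldots,L_m)$
with $L_i\in\mathbb{R}^{n}$, the fixed-gain counterparts of these maps
are
\begin{align}
\psi_i(L_i,X)&=(1-\lambda_i)X+\lambda_i(E_iXE_i'+L_iR_iL_i'),\nonumber\\
\phi_m(L,\cdot)&=\psi_m(L_m,\cdot)\circ\cdots\circ
\psi_1(L_1,\cdot)\circ h,\label{phi}
\end{align}
where $E_i=I+L_iC_i$. The function $\phi_m$ of \cite{wang} is the
composition (\ref{phi}) expanded as a sum. The hypothesis of
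\cite[Theorem~1]{wang} is that, for some $\tilde L$ and $\tilde P$,
\begin{equation}\label{strict}
\tilde P>0\quad\text{and}\quad\tilde P>\phi_m(\tilde L,\tilde P).
\end{equation}

\section{Properties of the MARE and Sufficient, Necessary Conditions}
\label{sec4}

Let $L_i^X=-XC_i'/s_i(X)$. Completing the square gives
\begin{multline}\label{square}
\psi_i(L_i,X)=g_i(X)\\
+\lambda_is_i(X)(L_i-L_i^X)(L_i-L_i^X)' .
\end{multline}
The Cauchy--Schwarz inequality $(C_iXv)^2\le(C_iXC_i')(v'Xv)$ gives
\begin{equation}\label{cs}
g_i(X)\ge\Big(1-\lambda_i\frac{C_iXC_i'}{C_iXC_i'+R_i}\Big)X,
\end{equation}
where the scalar factor is positive. In particular, $g_i$ and $\varphi$
map $\Sp$ into itself. They are continuous because $s_i\ge R_i>0$. Write
\[
Z_k=\varphi^k(0)
\]
for the Riccati sequence started at zero.

\begin{lemma}\label{lem}
Under Assumptions \ref{as1} and \ref{as2}:
\begin{enumerate}
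\item Let $f$ be $g_i$, $\varphi$, $\phi_m(L,\cdot)$, or an iterate of
one of them. For $W,X,Y\in\Sp$ and $\tau\in[0,1]$,
\begin{multline}\label{mc}
W\ge\tau X+(1-\tau)Y\\
\Longrightarrow\ f(W)\ge\tau f(X)+(1-\tau)f(Y).
\end{multline}
That is, $f$ is monotone (take $\tau=1$) and concave.
\item For each $X\in\Sp$, we have $\varphi(X)\le\phi_m(L,X)$ for all
$L$, with equality for some $L$.
\item $Z_n>0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The maps $h$ and $\psi_i(L_i,\cdot)$ are affine and monotone, so they
satisfy (\ref{mc}). So does $g_i$: taking $L_i=L_i^W$ and using
(\ref{square}),
\begin{align*}
g_i(W)=\psi_i(L_i,W)
&\ge\tau\psi_i(L_i,X)+(1-\tau)\psi_i(L_i,Y)\\
&\ge\tau g_i(X)+(1-\tau)g_i(Y).
\end{align*}
The conclusion of (\ref{mc}) has the same form as its premise, so the
property passes to compositions.

2) If $0\le U\le V$, then $g_i(U)\le g_i(V)\le\psi_i(L_i,V)$, with
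equality when $U=V$ and $L_i=L_i^V$. Apply this for $i=1,\ldots,m$,
starting from $U=V=h(X)$.

3) By (\ref{cs}), $Z_k$ dominates a positive multiple of
$AZ_{k-1}A'+Q$. Hence $v'Z_kv=0$ forces $v'Q^{1/2}=0$ and
$(A'v)'Z_{k-1}(A'v)=0$. If $v'Z_nv=0$, using this $n$ times gives
$v'A^jQ^{1/2}=0$ for $j=0,\ldots,n-1$. Thus $v=0$.
\end{IEEEproof}

The main theorem now follows directly.

\begin{theorem}[Sufficient condition]\label{suff}
Let Assumptions \ref{as1} and \ref{as2} hold. Suppose that
(\ref{strict}) is feasible, or merely that
$\tilde P\ge\phi_m(\tilde L,\tilde P)$ for some $\tilde L$ and some
$\tilde P\ge0$. Then there is a matrix $\bar P$ such that:
\begin{enumerate}
\item $\varphi^k(X)\to\bar P$ for every initial matrix $X\ge0$;
\item $\bar P>0$, and $\bar P$ is the only fixed point of $\varphi$ in
$\Sp$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Fact 2) of Lemma~\ref{lem}, $\varphi(\tilde P)\le\tilde P$. Since
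$Z_0=0$ lies below both $Z_1$ and $\tilde P$, monotonicity gives
$Z_k\le Z_{k+1}\le\tilde P$ for all $k$. So $Z_k$ increases to a limit
$\bar P$. This limit is a fixed point by continuity, and
$\bar P\ge Z_n>0$.

Let $X\ge0$. As $Z_n>0$, there is $\tau\in(0,1]$ with $Z_n\ge\tau X$.
Then (\ref{mc}), with $f=\varphi^k$, $W=Z_n$ and $Y=0$, reads
\[
Z_{k+n}\ge\tau\varphi^k(X)+(1-\tau)Z_k .
\]
Also $\varphi^k(X)\ge Z_k$ by monotonicity. Therefore
\begin{equation}\label{key}
\boxed{\,0\le\varphi^k(X)-Z_k\le\tau^{-1}(Z_{k+n}-Z_k).\,}
\end{equation}
The right side tends to zero, so $\varphi^k(X)\to\bar P$. If $X$ is a
fixed point, this says that $X=\bar P$.
\end{IEEEproof}

This completes the proof of \cite[Theorem~1]{wang}. The remaining
statements are complements.

\begin{remark}
The statement in \cite{wang} writes the MARE iterates as
$\phi_m^k(P_0)$, with the gains suppressed. Its proof identifies them as
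$\varphi^k(P_0)$, so the gains are optimized at each step, as above.
They cannot be frozen at an arbitrary feasible $\tilde L$: for $n=m=1$,
$A=0$ and $Q=C=R=\lambda_1=1$, one has $\phi_1(0,\cdot)\equiv1$ but
$\varphi\equiv1/2$. They can be frozen at their steady-state values, as
shown next.
\end{remark}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{suff}, let $X\ge0$.
\begin{enumerate}
\item If $\tau,\theta\in(0,1)$ satisfy $\tau X\le Z_n$ and
$\theta\bar P\le Z_n$, then
\[
\|\varphi^k(X)-\bar P\|\le
\tau^{-1}(1-\theta)^{\lfloor k/n\rfloor}\|\bar P\| .
\]
\item Choose $\bar L$ with $\phi_m(\bar L,\bar P)=\bar P$, as
Lemma~\ref{lem} allows, and let $T=\phi_m(\bar L,\cdot)$. Then
$T^k(X)\to\bar P$.
\item The strict condition (\ref{strict}) is feasible.
\end{enumerate}
Consequently, under Assumptions \ref{as1} and \ref{as2}, condition
(\ref{strict}) is feasible if and only if the MARE has a solution in
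$\Sp$.
\end{corollary}

\begin{IEEEproof}
1) Put $D_k=\bar P-Z_k$, so that $0\le D_k\le\bar P$. Applied to the
initial matrix $\bar P$, (\ref{key}) gives
$\theta D_k\le D_k-D_{k+n}$. Hence
$D_k\le(1-\theta)^{\lfloor k/n\rfloor}\bar P$. Applied to $X$, it gives
$-D_k\le\varphi^k(X)-\bar P\le\tau^{-1}D_k$.

2) The map $T$ is continuous, satisfies (\ref{mc}) and fixes $\bar P$.
Moreover $T^n(0)\ge Z_n>0$ by Lemma~\ref{lem}. So the proof of
Theorem~\ref{suff} applies with $T$ and $\bar P$ in place of $\varphi$
and $\tilde P$. It shows that $T^k(X)$ tends to the only fixed point of
$T$ in $\Sp$, which is $\bar P$.

3) Let $\mathcal L=T-T(0)$ be the linear part of $T$; it preserves
$\Sp$. By 2), $\mathcal L^k(X)=T^k(X)-T^k(0)\to0$ on $\Sp$, which spans
the symmetric matrices. Thus $\rho(\mathcal L)<1$ on that space, and
$Y=\sum_{k\ge0}\mathcal L^k(I)\ge0$ converges. Since
$T(\bar P+Y)=\bar P+Y-I$, the pair $(\bar L,\bar P+Y)$ satisfies
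(\ref{strict}).

Finally, any solution of the MARE in $\Sp$ satisfies the nonstrict
hypothesis of Theorem~\ref{suff}, by Fact 2) of Lemma~\ref{lem}. The
equivalence follows from 3) and Theorem~\ref{suff}.
\end{IEEEproof}

The proof in \cite{wang} uses the strict inequality
$\bar P>\mathcal L(\bar P)$. The following system meets all the
hypotheses made there and violates that inequality.

\emph{Example:} Take $n=3$, $m=1$, $R=1$ and
\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad
\begin{aligned}
Q&=\diag\{1,0,0\},\\ C&=[\,0\ \ 0\ \ 1\,].
\end{aligned}
\]
The system is controllable and observable, and (\ref{strict}) holds with
$\tilde L=0$ and $\tilde P=\diag\{2,3,4\}$. One finds
$\bar P=Z_3=\diag\{1,1,1-\lambda_1/2\}$ and $\bar L=-C'/2$. Hence
\[
\bar P-\mathcal L(\bar P)=T(0)=\diag\{1,0,\lambda_1/4\}
\]
is singular. Inequality (\ref{key}) is unaffected, since it needs
positivity only after $n$ steps.

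We close by returning to the random recursion (\ref{filter}). Here, and
only here, we need a property of the weights. It holds in the model of
\cite{wang}, where the weights are taken to be independent under a
Gaussian approximation.

\begin{assumption}\label{as3}
The conditional mean of $t_k^i$, given all earlier weights, is
$\lambda_i$.
\end{assumption}

The matrices in (\ref{filter}) satisfy $0\le P_k^i\le h^k(P_0)$, so they
are integrable, and Assumption~\ref{as3} gives
$\E[P_k^i]=\E[g_i(P_k^{i-1})]$. By (\ref{cs}) and Jensen's inequality
for the concave functions $X\mapsto v'g_i(X)v$,
\[
(1-\lambda_i)\E[P_k^{i-1}]\le\E[P_k^i]\le g_i(\E[P_k^{i-1}]).
\]
Let $\alpha=\prod_{i=1}^m(1-\lambda_i)$. Chaining these bounds by
monotonicity yields
\begin{equation}\label{mean}
\alpha\,h(\E[P_{k-1}])\le\E[P_k]\le\varphi(\E[P_{k-1}]).
\end{equation}
Thus $\E[P_k]\le\varphi^k(P_0)$, and the expected covariance is bounded
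whenever Theorem~\ref{suff} applies. The lower bound gives
\cite[Theorem~2]{wang}, with a strict inequality.

\begin{theorem}[Necessary condition]
Let Assumptions \ref{as1}--\ref{as3} hold. If $\E[P_k]$ is bounded for
some $P_0\ge0$, then
\[
\rho(A)^2\prod_{i=1}^m(1-\lambda_i)<1 .
\]
\end{theorem}

\begin{IEEEproof}
Choose a nonzero $v\in\mathbb C^n$ with $v^*A=\sigma v^*$ and
$|\sigma|=\rho(A)$. Then $v^*Qv>0$, since otherwise $v^*A^jQ^{1/2}=0$
for all $j$, contrary to controllability. By (\ref{mean}), the numbers
$u_k=v^*\E[P_k]v\ge0$ satisfy
\[
u_k\ge\alpha\rho(A)^2u_{k-1}+\alpha\,v^*Qv .
\]
If $\alpha\rho(A)^2\ge1$, then $\alpha>0$ and
$u_k\ge k\alpha\,v^*Qv\to\infty$.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec5}

The convergence theorem of \cite{wang} follows from three observations.
The matrix inequality bounds the increasing sequence started at zero.
Controllability makes the $n$th term of that sequence positive definite.
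Concavity then ties every other Riccati sequence to it through
(\ref{key}). The number of measurement components plays no role, because
(\ref{mc}) is preserved by composition. The equivalence in
Corollary~\ref{cor} concerns the MARE, whose iterates only bound
$\E[P_k]$ from above; the exact stability region of the random recursion
is not determined here.

\end{document}
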